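\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{prb}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{re}[thm]{Remark}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[ED degrees of special linear groups]{Euclidean distance degrees of
special linear groups\\ by counting monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Baaijens and Draisma that
the special linear group of an $n$-dimensional space has Euclidean
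distance degree $n2^{n-1}$. A single identity yields a monomial basis
modulo the critical equations, with one monomial for each edge of the
$n$-cube.
\end{abstract}

\maketitle

\section{The distance to the special linear group}
\label{sec:distance}

Fix a Euclidean space $V$ of dimension $n \geq 1$, and use an orthonormal
basis to identify $\End(V)$ with $\RR^{n \times n}$. On matrices we have
the form $\langle a,b \rangle:=\tr(a^t b)$, which we extend bilinearly
to $\CC^{n \times n}$. Let $G$ be either the group $\SL(V)$ of matrices
of determinant $1$ or the group $\SL^{\pm}(V)$ of matrices of determinant
$\pm 1$, and write $G_\CC$ for its set of complex points. An element of
$G$ nearest to a data matrix $u$ is a critical point of
$d_u(x):=\langle u-x,u-x \rangle$, and this leads to the following question.

\begin{prb} \label{prb:count}
For general $u$, how many critical points does $d_u$ have on $G_\CC$?
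\end{prb}

A statement holds for {\em general} $u$ if it holds on a non-empty
Zariski-open set. The answer to Problem~\ref{prb:count} is the {\em
Euclidean distance degree}, or ED degree, of $G$ \cite{DHOST}. Baaijens
and Draisma \cite[Theorem 4.1]{BaD} found that it is $n2^{n-1}$ for
$\SL(V)$ and $n2^n$ for $\SL^\pm(V)$. They eliminate the eigenvalues of
$x^tx$ by a chain of resultants, and then argue that the roots of the
last resultant lift to distinct critical points.

The simplest earlier derivation known to us is due to Drusvyatskiy, Lee,
Ottaviani, and Thomas \cite[Section 4]{DLOT}. It has three ingredients:
their transfer theorem for orthogonally invariant varieties, which reduces
the problem to diagonal matrices; B\'ezout's theorem, for an upper bound;
and a comparison with the special data point $0$, for a lower bound. The
transfer theorem has a real predecessor \cite{DLT} and a generalisation
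to polar representations \cite{BiD}. For numerical methods that find
the nearest matrix, see \cite{JS}.

We also pass to diagonal matrices, but Section~\ref{sec:critical} does
so in a few lines of matrix algebra, without the transfer theorem. Our
contribution is the count in Section~\ref{sec:count}, where the exact
number is read off from the identity~\eqref{eq:key}. This takes the
place of the resultants in the first proof and of both bounds in the
second. No intersection theory is used, and no special fibre or
multiplicity has to be examined. The one result that we quote from
algebraic geometry is the textbook fact that makes the ED degree well
defined in the first place.

\section{The critical equations and diagonal matrices}
\label{sec:critical}

That fact reads as follows (see, e.g., \cite[Proposition 7.16]{Harris}).

\begin{fact} \label{fact:degree}
Let $Y$ be an irreducible complex affine variety of dimension $m$, and
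let $\varphi:Y \to \CC^m$ be a morphism. If $\varphi$ is dominant, then
the number of points in a general fibre is the degree of the field
extension $\CC(Y) \supseteq \CC(\varphi_1,\ldots,\varphi_m)$. Otherwise
a general fibre is empty.
\end{fact}

We treat $\SL(V)$ first. The tangent space to $\SL_n(\CC)$ at $x$
consists of the matrices $xa$ with $\tr(a)=0$, and
$\langle x-u,xa \rangle=\langle x^t(x-u),a \rangle$. The matrices
perpendicular to all traceless ones are the scalar matrices. So, as in
\cite{BaD}, a matrix $x$ is critical precisely when
\begin{equation} \label{eq:crit}
x^t(x-u)=cI \quad \text{and} \quad \det x=1
\end{equation}
for some $c \in \CC$, which is then unique. These pairs $(x,c)$ form the
fibre over $u$ of the map $\SL_n(\CC) \times \CC \to \CC^{n \times n}$,
$(x,c) \mapsto x-cx^{-t}$. By Fact~\ref{fact:degree} their number is
constant on a non-empty Zariski-open set $\Omega$, and this constant is
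the ED degree.

Pick a real matrix in $\Omega$. By the singular value decomposition,
with signs moved into the middle factor, it equals $g u_0 h$ with
$g,h \in \SO_n(\RR)$ and $u_0$ diagonal. Hence $guh \in \Omega$ for
general diagonal $u$. The equations \eqref{eq:crit} are invariant under
$(u,x) \mapsto (guh,gxh)$, so the ED degree is also the number of their
solutions for general $u=\diag(u_1,\ldots,u_n)$.

For such $u$ every solution is diagonal (compare \cite[Lemma
4.7]{DLOT}). Indeed, $x-u=cx^{-t}$ shows that both $x^tu=x^tx-cI$ and
$ux^t=xx^t-cI$ are symmetric. Thus $x^tu=ux$ and $ux^t=xu$, whence
\[ u^2x=ux^tu=xu^2. \]
As the $u_i^2$ are distinct, this forces $x=\diag(x_1,\ldots,x_n)$. We
record the outcome.

\begin{prop} \label{prop:diag}
The ED degree of $\SL(V)$ is the number of solutions
$(x_1,\ldots,x_n,c) \in \CC^{n+1}$, for general $u_1,\ldots,u_n$, of
\begin{equation} \label{eq:diag}
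x_i^2=c+u_ix_i \quad (i=1,\ldots,n), \qquad x_1 \cdots x_n=1.
\end{equation}
\end{prop}

\section{Counting the critical points}
\label{sec:count}

\subsection*{A monomial basis}
Regard the $u_i$ as variables, and set $K:=\CC(u_1,\ldots,u_n)$. We
impose the quadratic equations first and the product equation afterwards:
\[ A:=K[c,x_1,\ldots,x_n]/(x_i^2-u_ix_i-c \mid i=1,\ldots,n), \qquad
B:=A/(x_1 \cdots x_n-1). \]
We find $\dim_K B$ by the classical device of counting the monomials that
are not leading terms (see, e.g., \cite[Chapter 2]{CLO}); the argument
is given in full.

For $S \subseteq \{1,\ldots,n\}$ write $x_S:=\prod_{i \in S} x_i$, and
let $\overline{S}$ be the complement of $S$. The ring $A$ arises from
$K[c]$ by adjoining, one after another, roots of $n$ monic quadratic
polynomials. So the monomials $c^jx_S$ with $j \geq 0$ form a $K$-basis
of $A$. Give $c^jx_S$ the {\em weight} $2j+|S|$. The kernel of $A \to B$
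is spanned over $K$ by the elements
\begin{equation} \label{eq:key}
(x_1 \cdots x_n-1)\,c^jx_S \;=\;
c^j x_{\overline{S}} \prod_{i \in S}(c+u_ix_i) \;-\; c^jx_S.
\end{equation}
Multiplying out the right-hand side produces basis monomials only. One
term is $c^{j+|S|}x_{\overline{S}}$, with coefficient $1$ and weight
$2j+|S|+n$, and all other terms have smaller weight. As $(j,S)$ varies,
this leading term runs exactly once through the monomials $c^kx_T$ with
$k \geq n-|T|$.

In our basis of $A$, replace each of these monomials by the element
\eqref{eq:key} that it leads. This change is unitriangular with respect
to the weight, so the result is again a basis. Its new members span
the kernel of $A \to B$. Hence the monomials that were left alone,
\begin{equation} \label{eq:basis}
c^kx_T \quad \text{with } T \subseteq \{1,\ldots,n\} \text{ and }
0 \leq k<n-|T|,
\end{equation}
form a basis of $B$. There are as many of them as there are pairs $(T,i)$
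with $i \notin T$, that is, edges of the $n$-cube. Choosing first $i$
and then $T$, we get
\[ \dim_K B=n2^{n-1}. \]

\subsection*{From monomials to points}
Following an idea from \cite{BaD}, we read the equations as those of a
graph. Let $Y \cong (\CC^*)^{n-1} \times \CC$ be the irreducible variety
of all $(x_1,\ldots,x_n,c)$ with $x_1 \cdots x_n=1$. The $x_i$ are units
on $Y$, so the quadratic equations in \eqref{eq:diag} just say that
$u_i=x_i-c/x_i$. These formulas define a morphism $\varphi:Y \to \CC^n$
whose fibres are the solution sets of \eqref{eq:diag}. They also show
that $B$ is obtained from the domain $\CC[Y]$ by inverting all non-zero
polynomials in the $u_i$.

Since $B \neq 0$, none of these polynomials vanishes identically on $Y$.
Thus $\varphi$ is dominant and $\CC[Y] \subseteq B \subseteq \CC(Y)$. A
domain of finite dimension over a field is itself a field, so $B=\CC(Y)$.
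By Fact~\ref{fact:degree}, a general fibre of $\varphi$ has
$\dim_K B=n2^{n-1}$ points. Together with Proposition~\ref{prop:diag}
this establishes the first half of the theorem.

\begin{thm}[Baaijens--Draisma]
For every $n \geq 1$, the groups $\SL(V)$ and $\SL^\pm(V)$ have ED degrees
$n2^{n-1}$ and $n2^n$, respectively.
\end{thm}

For the second half, let $r:=\diag(-1,1,\ldots,1)$. The complex points
of $\SL^\pm(V)$ are the disjoint union of $\SL_n(\CC)$ and $r\SL_n(\CC)$.
Since $d_u(rx)=d_{ru}(x)$, the critical points of $d_u$ on the second
component correspond to those of $d_{ru}$ on the first. So each component
contributes $n2^{n-1}$ points whenever both $u$ and $ru$ lie in $\Omega$.
This completes the proof.

\begin{re}
We never divided in deriving \eqref{eq:basis}, so the same monomials form
a basis when $K$ is replaced by $\CC$ and the $u_i$ by arbitrary complex
numbers. The system \eqref{eq:diag} therefore has exactly $n2^{n-1}$
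solutions, counted with multiplicity, for {\em every} choice of the
$u_i$. Moreover, \eqref{eq:key} is a rule for rewriting any monomial in
this basis. One can thus write down the matrices of multiplication by $c$
and by the $x_i$, and find the critical points by the standard eigenvalue
method \cite[Chapter 2, \S 4]{CLO}.
\end{re}

\begin{ex}
For $n=2$ the basis is $1,c,x_1,x_2$. The four relations \eqref{eq:key}
with $j=0$ reduce to
\[ x_1x_2=1, \quad cx_2=x_1-u_1, \quad cx_1=x_2-u_2, \quad
c^2=1+u_1u_2-u_2x_1-u_1x_2. \]
Hence each of the four critical points on $\SL_2(\CC)$ satisfies
\[
\begin{bmatrix}
0 & 1 & 0 & 0\\
1+u_1u_2 & 0 & -u_2 & -u_1\\
-u_2 & 0 & 0 & 1\\
-u_1 & 0 & 1 & 0
\end{bmatrix}
\begin{bmatrix} 1\\ c\\ x_1\\ x_2 \end{bmatrix}
=c\begin{bmatrix} 1\\ c\\ x_1\\ x_2 \end{bmatrix}.
\]
\end{ex}

\end{document}
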